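# Self-Adjusting Lists with Expensive Accesses: A Lower Bound for Every Dependency Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A list-based packet classifier may reorder its rules, subject to a known dependency graph $G$ on $n$ nodes. Pacut et al. model this by charging $\alpha\ge 1$ for each node visited in an access and $1$ for each transposition. They show that their algorithm Move-Recursively-Forward (MRF), which ignores $\alpha$, is asymptotically optimal for $\alpha<n$. Their lower bound, however, uses the graph with no dependencies.

We prove a lower bound for every $G$ and every $\alpha$, valid for randomized algorithms against an oblivious adversary. A single deterministic polynomial-time algorithm matches it up to an absolute constant factor. This determines how far MRF can be improved: the largest factor by which it exceeds the best competitive ratio for the same $G$ and $\alpha$ is $\Theta(\sqrt{n/\log n})$, reached on trees when $\alpha$ is of that order. Knowing $\alpha$ also matters. On some trees, every algorithm that does not know $\alpha$ loses a factor $\Omega((n/\log n)^{1/3})$ for some $\alpha$, while with randomization a loss of $O(n^{1/3})$ is achievable on every graph.

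All results concern access requests only, and competitive ratios allow an additive term independent of the request sequence.

## 1 Introduction

A self-adjusting packet classifier keeps its rules in a list and promotes the rules that traffic uses. Overlapping rules must stay in priority order, so the list has to respect a directed acyclic graph of dependencies. Pacut, Vanerio, Addanki, Pourdamghani, Rétvári and Schmid [12] designed the algorithm Move-Recursively-Forward (MRF) for this setting and proved it 4-competitive.

Matching a packet against a rule can cost more than swapping two pointers. The same authors therefore introduced a model in which visiting a node costs $\alpha\ge1$, and asked whether it calls for a new algorithm, possibly one that uses the value of $\alpha$. They showed that MRF is $\max\{4,1+\alpha\}$-competitive, and that no deterministic algorithm has a ratio below $n\alpha/(n+\alpha)$.

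This settles the worst case over graphs, up to a constant. But the lower bound is proved on a list without dependencies, whereas a classifier has one particular graph and knows it in advance. Dependencies can help an online algorithm. They restrict which requests the offline optimum can serve cheaply, and these requests can be prepared for. This leads to our question:

> *Given a dependency graph and a value of $\alpha$, what is the best competitive ratio, and how far from it can MRF be?*

### 1.1 Contributions

Let $R(G,\alpha)$ be the best competitive ratio of a randomized algorithm for access requests on the graph $G$, with an oblivious adversary and an additive term allowed. The *loss* of an algorithm on $(G,\alpha)$ is its competitive ratio divided by $R(G,\alpha)$.

**A lower bound for every graph.** We define a combinatorial parameter, the *sweep number* $\rho^*(G,\alpha)$, and prove that $R(G,\alpha)\ge\rho^*/32$. A deterministic polynomial-time algorithm is $160\rho^*$-competitive (Theorem 2). In particular, randomization gains at most a constant factor on any graph. We have not optimized the constants.

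**The loss of MRF.** Over all graphs with at most $n$ nodes and all $\alpha$, the largest loss of MRF is $\Theta(\sqrt{n/\log n})$. For a given $\alpha$ and unrestricted $n$, it is $\Theta(\alpha)$ (Theorem 7). Large improvements thus require large $\alpha$. The examples are trees that arise from rules with two range fields.

**The price of not knowing $\alpha$.** If a randomized algorithm knows $G$ and only that $\alpha\in[1,A]$, the best loss it can guarantee on all graphs is $\Theta(\sqrt A)$. If it knows nothing about $\alpha$, this loss lies between $\Omega((n/\log n)^{1/3})$ and $O(n^{1/3})$ (Theorem 12).

### 1.2 Related Work

**List access.** Sleator and Tarjan [14] analyzed Move-To-Front by counting inversions, a technique we use in Lemma 4. For $\alpha=1$ and no dependencies, Reingold, Westbrook and Sleator [13] proved a deterministic lower bound of 3, and Basiak et al. [4] gave a 3.3904-competitive algorithm. The $P^d$ model [3, 13] treats the regime opposite to ours, where transpositions are the expensive operation.

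**List access with precedence constraints.** Besides [12], the closest work is by the same group. In [11] they give constant-competitive deterministic and randomized algorithms for $\alpha=1$. In [1] they treat transposition costs $d\ge1$. They also observe there that the constraints influence the achievable ratio, and illustrate this with a lower bound. We know of no earlier result that determines the order of the ratio for each graph as $\alpha$ grows.

**Optimality on every graph.** Our benchmark is borrowed from paging with access graphs [5, 6, 9], where an algorithm within a constant of the best ratio on every graph is called *strongly competitive*. There the graph restricts the requests, while here it restricts the configurations. Staying ahead of a walker on a graph by prefetching is the subject of the surveillance game [8].

**Caching techniques.** Our upper bound uses two known devices: Flush-When-Full [10], and a hierarchy of caches of doubling sizes, as in [2]. Our adversary chooses requests from the distribution of the algorithm's state, as in the randomized paging lower bound of [7].

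### 1.3 Organization

Section 2 gives the model and defines the sweep number. Sections 3 and 4 prove the lower bound and the matching upper bound. Section 5 determines the loss of MRF, and Section 6 treats algorithms that do not know $\alpha$. Section 7 lists open questions.

## 2 Self-Adjusting Lists with Expensive Accesses

### 2.1 Optimization Model

Let $G$ be a directed acyclic graph on a set $V$ of $n$ nodes. An edge $(u,v)$ means that $v$ must be in front of $u$. Let $D(u)$ consist of $u$ and all nodes reachable from it. A set $W$, possibly empty, is *closed* if $D(u)\subseteq W$ for all $u\in W$. A *list* is an ordering of $V$ whose prefixes are all closed. We write $\mathrm{pos}_\tau(u)\in\{1,\dots,n\}$ for the position of $u$ in the list $\tau$.

A request to $u$ costs $\alpha\cdot\mathrm{pos}_\tau(u)$, where $\tau$ is the current list. Between requests, an algorithm may transpose neighboring nodes at cost 1, provided the result is a list. Its total cost is $\alpha X+Y$, where $X$ is the sum of the accessed positions and $Y$ is the number of transpositions.

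Let $d(\tau,\tau')$ be the number of pairs that two lists order differently. This is also the cheapest cost of turning $\tau$ into $\tau'$. Indeed, if $\tau\neq\tau'$, some neighbors in $\tau$ are ordered differently in $\tau'$, so they may be transposed.

### 2.2 The Competitive Ratio of a Graph

An online algorithm ALG is *$c$-competitive on $(G,\alpha)$* if every request sequence $\sigma$ satisfies
$$\mathbb E[\mathrm{ALG}(\sigma)]\le c\cdot\mathrm{OPT}_\alpha(\sigma)+\beta ,$$
where $\mathrm{OPT}_\alpha$ is the optimal offline cost. Throughout, $\beta$ denotes a term that does not depend on $\sigma$, and its value may change from line to line. We allow a rearrangement before the first request, which affects only $\beta$.

The value $R(G,\alpha)\ge1$ is the infimum of such $c$ over all randomized algorithms. Constants hidden in asymptotic notation are absolute, and logarithms are binary.

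### 2.3 Lookahead Costs and the Sweep Number

**Advancing a node.** Fix a list $\tau$ and a node $u$. For $y\notin D(u)$, let $b(y)$ be the number of nodes of $D(u)$ behind $y$ in $\tau$. Then
$$\mathrm{pos}_\tau(u)=|D(u)|+|\{y\notin D(u):b(y)>0\}|.\tag{1}$$

Let $\varphi$ be a nondecreasing map on the nonnegative integers with $\varphi(i)\le i$. We can keep the order within $D(u)$ and within $V\setminus D(u)$, and interleave the two parts so that each $b(y)$ becomes $\varphi(b(y))$. The only changes are that nodes of the closed set $D(u)$ overtake nodes outside it. Hence the result is a list, at distance $\sum_y (b(y)-\varphi(b(y)))$ from $\tau$. For $\varphi(i)=\max\{i-j,0\}$ we call this *advancing $u$ by $j$*.

**Lookahead cost.** Define
$$\psi_\tau(u)=\alpha|D(u)|+\sum_{y\notin D(u)}\min\{\alpha,b(y)\}.$$
This is the cost of serving $u$ from $\tau$ when the request is known beforehand.

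**Lemma 1.** *We have $\psi_\tau(u)=\min_{\tau'}\big(d(\tau,\tau')+\alpha\,\mathrm{pos}_{\tau'}(u)\big)$. In particular, $\psi_\tau(v)\le\psi_\tau(u)$ for all $v\in D(u)$.*

*Proof.* Fix $\tau'$ and $y\notin D(u)$. If $y$ is in front of $u$ in $\tau'$, it adds $\alpha$ to the access cost. Otherwise it has changed order with $b(y)$ nodes of $D(u)$. So the minimum is at least $\psi_\tau(u)$. Equality is attained by taking $\varphi(i)=0$ for $i\le\alpha$ and $\varphi(i)=i$ for $i>\alpha$. The last claim holds because $v$ is never behind $u$. ∎

**Balls and sweeps.** A *scale* is a number $K\in\{1,2,4,\dots\}$. For a parameter $\rho\ge1$, the *ball* of $\tau$ at scale $K$ is
$$B_K(\tau)=\{u:\psi_\tau(u)\le\alpha K/\rho\}.$$
Balls are closed by Lemma 1. They grow with $K$ and shrink with $\rho$. Informally, if the adversary holds $\tau$, a $\rho$-competitive algorithm must keep $B_K(\tau)$ within its first $O(K)$ positions.

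A *walk* is any sequence of lists $\Gamma=(\tau_0,\dots,\tau_T)$ with $T\ge0$. Its length is $|\Gamma|=\sum_t d(\tau_{t-1},\tau_t)$. A *$K$-sweep* is an interval $J$ of indices, possibly a single index, such that
$$\Big|\bigcup_{t\in J}B_K(\tau_t)\Big|>K.$$
Let $S_K(\Gamma)$ be the largest number of pairwise disjoint $K$-sweeps. We call $\rho$ *admissible* if every walk satisfies
$$\sum_K K^2\,S_K(\Gamma)\le\rho\,|\Gamma| ,$$
where the sum is over all scales. The *sweep number* $\rho^*=\rho^*(G,\alpha)$ is the infimum of the admissible $\rho\ge1$.

Every value above an admissible one is admissible. The value $\rho=n$ is admissible, because its balls are empty for $K<n$ and no sweeps exist for $K\ge n$. Hence $1\le\rho^*\le n$.

**Theorem 2.** *For every dependency graph $G$ and every $\alpha\ge1$:*

1. *$R(G,\alpha)\ge\rho^*/32$.*
2. *The deterministic algorithm Prefetch of Section 4, given $G$ and $\alpha$, takes polynomial time per request and pays at most $160\rho^*\cdot\mathrm{OPT}_\alpha(\sigma)+O(n^2\log n)$.*

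## 3 A Lower Bound for Every Dependency Graph

**Analysis overview.** The adversary travels repeatedly along a walk that violates admissibility. At each list, it requests nodes that are cheap for itself and expensive for the algorithm, until none remain. This forces the algorithm to follow the balls, at a cost of $\Omega(K^2)$ for each $K$-sweep. To add up these costs over all scales, we locate them in disjoint ranges of positions.

### 3.1 How Many Transpositions Does a Sweep Force?

For real $a>0$, let $f_a(p)=\min\{\max\{p-a,0\},a\}$. The *$a$-weight* of a transposition at positions $i,i+1$ is $f_a(i+1)-f_a(i)$. It equals the length of $[i,i+1]\cap[a,2a]$.

**Lemma 3.** *Consider a sequence of transpositions starting from a list $\pi$, and a set $U$ of nodes. For each $u\in U$, let $\pi_u$ be a list that occurs in the sequence.*

1. *For any $\gamma>0$, the $\gamma K$-weights of one transposition, summed over all scales $K$, total at most 1.*
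2. *The total $a$-weight of the sequence is at least $\sum_{u\in U}\big(f_a(\mathrm{pos}_\pi(u))-f_a(\mathrm{pos}_{\pi_u}(u))\big)$.*
3. *Suppose the lists are random, $U$ is a fixed set of $k\ge1$ nodes, and $\mathbb E[\mathrm{pos}_{\pi_u}(u)]\le k/8$ for all $u\in U$. Then the expected total $(k/4)$-weight is at least $k^2/16$.*

*Proof.* Claim 1 holds because the intervals $[\gamma K,2\gamma K]$ have disjoint interiors. For claim 2, each transposition moves exactly one node forward, and lowers that node's value of $f_a$ by the weight of the transposition.

For claim 3, put $a=k/4$. In any list, at least $k/2$ nodes of $U$ have positions above $k/2$. Thus $\sum_{u\in U}f_a(\mathrm{pos}_\pi(u))\ge k^2/8$. Since $f_a(p)\le p/2$, the expectation of $\sum_{u\in U}f_a(\mathrm{pos}_{\pi_u}(u))$ is at most $k^2/16$. Now apply claim 2. ∎

### 3.2 Bounding the Competitive Ratio

*Proof of Theorem 2, part 1.* We may assume $\rho^*>1$. Fix $1\le\rho<\rho^*$ and a walk $\Gamma=(\tau_0,\dots,\tau_T)$ with
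$$S:=\sum_KK^2S_K(\Gamma)>\rho|\Gamma|.$$
Fix a randomized algorithm ALG. Let $\pi$ denote the random list in which it would serve the next request.

We generate requests in *rounds*, each consisting of *stages* $0,\dots,T$. In stage $t$, as long as some node $u$ satisfies
$$\alpha\,\mathbb E[\mathrm{pos}_\pi(u)]>\frac\rho8\,\psi_{\tau_t}(u),\tag{2}$$
we request such a node. The distribution of $\pi$ is determined by the earlier requests, so the adversary is oblivious. A stage is allowed to last forever.

When stage $t$ ends, every $u\in B_K(\tau_t)$ has $\mathbb E[\mathrm{pos}_\pi(u)]\le K/8$. Consider a $K$-sweep in a completed round, and choose $K$ nodes from the union of its balls. By Lemma 3(3), the transpositions made by ALG during the stages of the sweep have expected $(K/4)$-weight at least $K^2/16$.

Sum this over disjoint sweeps, and then over scales using Lemma 3(1). In each completed round, ALG makes at least $S/16>0$ transpositions in expectation. In particular, every completed round contains a request, so the request sequence is infinite.

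An offline algorithm holds $\tau_t$ during stage $t$. To serve $u$, it moves to the minimizing list of Lemma 1 and then moves back, paying at most $2\psi_{\tau_t}(u)$. Traversing $\Gamma$ and returning to $\tau_0$ costs at most $2|\Gamma|$ per round.

Take a prefix $\sigma$ whose last request lies in round $j+1$. Let $\Psi$ be the sum of the values $\psi_{\tau_t}(u)$ over its requests. Using (2) for the access costs, we get
$$\mathbb E[\mathrm{ALG}(\sigma)]\ge\frac\rho8\Psi+\frac{\rho}{16}\,j|\Gamma|,
\qquad
\mathrm{OPT}_\alpha(\sigma)\le2\Psi+2(j+1)|\Gamma|+n^2 .$$
Hence $\mathbb E[\mathrm{ALG}(\sigma)]\ge\frac{\rho}{32}\mathrm{OPT}_\alpha(\sigma)-\beta$. Since $\mathrm{OPT}_\alpha(\sigma)$ is unbounded, the ratio of ALG is at least $\rho/32$. Let $\rho$ tend to $\rho^*$. ∎

## 4 A Matching Upper Bound

**Analysis overview.** The algorithm simulates a *guide* list, whose movement and lookahead costs are both $O(\mathrm{OPT}_\alpha)$. The real list keeps the balls of the guide near the front, using one cache for each scale. Admissibility bounds how often the caches overflow.

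### 4.1 The Guide List

Let $\tau_0$ be the initial list. After the request $\sigma_t$, obtain $\tau_t$ from $\tau_{t-1}$ by advancing $\sigma_t$ by $\lceil\alpha\rceil$.

**Lemma 4.** *Both $\sum_t d(\tau_{t-1},\tau_t)$ and $\sum_t\psi_{\tau_{t-1}}(\sigma_t)$ are at most $4\,\mathrm{OPT}_\alpha(\sigma)$.*

*Proof.* Put $u=\sigma_t$ and $d_t=d(\tau_{t-1},\tau_t)=\sum_y\min\{\lceil\alpha\rceil,b(y)\}$. The $t$-th term of either sum is at most $\alpha|D(u)|+d_t$.

Let $\Phi$ be the distance between the guide and the list of OPT, and let $p$ be the position at which OPT accesses $u$. Each transposition of the guide moves some $x\in D(u)$ in front of some $y\notin D(u)$. If OPT has $y$ behind $u$, then it has $y$ behind $x$, and $\Phi$ decreases by 1. There are $p-|D(u)|$ other nodes $y$, each involved in at most $\lceil\alpha\rceil\le2\alpha$ transpositions. Therefore $d_t+\Delta\Phi\le4\alpha(p-|D(u)|)$, and so
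$$\alpha|D(u)|+d_t+\Delta\Phi\le4\alpha p.$$
A transposition by OPT raises $\Phi$ by at most 1. The potential starts at 0 and is nonnegative, so summing proves the lemma. ∎

### 4.2 Algorithm Prefetch

Let $\bar K$ be the smallest scale that is at least $n$. The algorithm runs in *epochs*. Each epoch has a parameter $\rho$, which defines the balls, and the first epoch has $\rho=1$. An epoch starts with caches $F_K=\emptyset$ and counters $z_K=0$ for all scales $K<\bar K$. We always set $F_{\bar K}=V$. Let $L$ be the distance traveled by the guide in the current epoch.

The following procedure is run on the current guide list $\tau$, once initially and once after each request.

> **Procedure Update($\tau$)**
>
> 1. For each scale $K<\bar K$: if $|F_K\cup B_K(\tau)|\le K$, add $B_K(\tau)$ to $F_K$. Otherwise *flush*: set $F_K=B_K(\tau)$ and increment $z_K$.
> 2. If $|B_K(\tau)|>K$ for some $K$, or if $\sum_KK^2z_K>2\rho L$, then double $\rho$, start a new epoch at $\tau$, and return to step 1.
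> 3. Let $\mathrm{lev}(u)=\min\{K:u\in F_K\}$. Sort the real list by level, keeping the order of nodes of equal level.

Each cache is a union of balls, hence closed, so step 3 produces a list. At that point $|F_K|\le K$ for all $K$. Thus the real list satisfies
$$\mathrm{pos}(u)\le\sum_{K\le \mathrm{lev}(u)}K<2\,\mathrm{lev}(u).\tag{3}$$

**Lemma 5.** *At all times $\rho\le2\rho^*$.*

*Proof.* It suffices to show that an epoch with admissible $\rho$ never ends. A ball with more than $K$ nodes would be a $K$-sweep in a walk of length zero, so no such ball exists.

Let the epoch start at index $t_0$, and let $F_K$ be flushed at indices $t_1<t_2<\cdots$. Every interval $[t_{i-1},t_i]$ is a $K$-sweep of the guide's walk $\Gamma$ in this epoch. Those with odd $i$ are pairwise disjoint. Hence $z_K\le2S_K(\Gamma)$, and admissibility gives $\sum_KK^2z_K\le2\rho L$. ∎

**Lemma 6.** *The rearrangements of an epoch cost at most $16\rho L+O(n^2)$.*

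*Proof.* The first sort costs at most $n^2$. Consider a later sort, with old levels $\mathrm{lev}$ and new levels $\mathrm{lev}'$. If $y$ overtakes $x$, then $\mathrm{lev}(x)\le\mathrm{lev}(y)$ and $\mathrm{lev}'(y)<\mathrm{lev}'(x)$. So the level of $y$ fell or the level of $x$ rose. We charge the pair to $y$ in the first case and to $x$ otherwise.

By (3), a node $y$ whose level fell is charged fewer than $2\,\mathrm{lev}(y)$ pairs, and a node $x$ whose level rose is charged fewer than $2\,\mathrm{lev}'(x)$. Levels are powers of two, so each charge is at most four times the change of level. All levels start the epoch at their maximum $\bar K$, so the total rise is at most the total fall. The later sorts therefore cost at most eight times the total fall.

Suppose the level of $u$ falls from $K_1$ to $K_0$. Then $u\in B_{K_0}(\tau)$, so $u$ newly enters every $F_K$ with $K_0\le K<K_1$. These scales sum to $K_1-K_0$. Up to the last sort of the epoch, there are at most $K(z_K+1)$ entries into $F_K$, and the test of step 2 was passed just before that sort. The total fall is thus at most
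$$\sum_{K<\bar K}K^2(z_K+1)\le2\rho L+O(n^2).\qquad∎$$

### 4.3 Bounding the Competitive Ratio

*Proof of Theorem 2, part 2.* Consider the request $\sigma_t$, and put $\psi=\psi_{\tau_{t-1}}(\sigma_t)\ge\alpha$. Let $K$ be the smallest scale with $K\ge\rho\psi/\alpha$, so that $K<2\rho\psi/\alpha$. Then $\sigma_t\in B_K(\tau_{t-1})$, and its level is at most $K$. By (3), the access costs less than $4\rho\psi$. By Lemmas 4 and 5, all accesses together cost at most $32\rho^*\,\mathrm{OPT}_\alpha$.

The values $L$ of all epochs sum to at most $4\,\mathrm{OPT}_\alpha$. Since $\rho^*\le n$, there are at most $\log n+2$ epochs. By Lemmas 5 and 6, all rearrangements cost at most $128\rho^*\,\mathrm{OPT}_\alpha+O(n^2\log n)$.

The balls are computed directly from the definition of $\psi$, so each request takes polynomial time. The algorithm never needs the value of $\rho^*$. ∎

## 5 How Far Is Move-Recursively-Forward from Optimal?

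After an access to $u$, MRF moves $u$ forward until it meets one of its dependencies. It then does the same with that dependency, and continues until a node reaches the front.

**Theorem 7.** *The supremum of the loss of MRF, over all graphs with at most $n\ge2$ nodes and all $\alpha\ge1$, is $\Theta(\sqrt{n/\log n})$. For each $\alpha\ge1$, the supremum over all graphs is $\Theta(\alpha)$. Both lower bounds hold on trees.*

We first estimate the sweep number by a simpler quantity (Lemma 8). We then construct the trees (Lemmas 9 and 10) and show that no graph is asymptotically worse (Lemma 11).

### 5.1 Preliminaries: Expansion

For a closed set $W$ and $\delta\ge0$, let $N_\delta(W)=\{u:|D(u)\setminus W|\le\delta\}$. This set is closed and contains $W$. The *expansion* of $(G,\alpha)$ is
$$\eta=\max_{W\text{ closed},\ \delta\in\{1,2,\dots\}}\ \min\left\{\frac\alpha\delta,\ \frac{|N_\delta(W)|}{|W|+\delta}\right\}.$$
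Taking $W=\emptyset$ and $\delta=1$ shows that $\eta\ge1$. Rounding $\delta$ down and using $N_0(W)=W$, we obtain
$$|N_\delta(W)|\le\eta\,(|W|+\delta)\qquad\text{for all closed }W\text{ and all real }0\le\delta<\alpha/\eta.\tag{4}$$

**Lemma 8.** *We have $\eta/4\le\rho^*\le32\eta^2$. Consequently $\eta/128\le R(G,\alpha)\le O(\eta^2)$.*

*Proof.* For the first inequality, assume $\eta\ge4$ and put $\rho=\eta/4$. Let $W$ and $\delta$ attain $\eta$, and put $U=N_\delta(W)$, so that $|U|\ge4$. Choose a list $\tau$ that has both $W$ and $U$ as prefixes.

Fix $u\in U$. A node $y\notin D(u)$ has $b(y)\le\delta$ if it lies in $U\setminus W$, and $b(y)=0$ if it lies outside $U$. Hence
$$\psi_\tau(u)\le\alpha|D(u)\cup W|+\delta|U|\le\alpha(|W|+\delta)+\delta|U|\le2\alpha|U|/\eta.$$
For the scale $K$ with $|U|/2\le K<|U|$, this gives $U\subseteq B_K(\tau)$. A walk of length zero thus has a sweep, so $\rho$ is not admissible.

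For the second inequality, put $\rho=32\eta^2$ and consider a $K$-sweep $J$ of a walk $\Gamma$. Let
$$r=K/\rho,\qquad w=K/(8\eta)=4\eta r,\qquad\delta=\min\{r,\ \alpha/(2\eta)\}.$$
Let $P_t$ be the set of the first $\lfloor w\rfloor$ nodes of $\tau_t$. We claim that $B_K(\tau_t)\subseteq N_\delta(P_t)$.

Take $u\in B_K(\tau_t)$, so that $\psi_{\tau_t}(u)\le\alpha r$ and $|D(u)|\le r$. Suppose $k=|D(u)\setminus P_t|\ge1$. Then $P_t$ contains at least $\lfloor w\rfloor-(r-1)\ge w/2$ nodes $y\notin D(u)$, each with $b(y)\ge k$. Therefore $\frac w2\min\{\alpha,k\}\le\alpha r$, that is, $\min\{\alpha,k\}\le\alpha/(2\eta)$. So $k\le\alpha/(2\eta)$. As also $k\le r$, the claim follows.

Let $W=\bigcup_{t\in J}P_t$. The claim and (4) give $K<\eta(|W|+r)$, so $|W|>8w-r\ge7w$. Thus at least $5w$ nodes have position above $2w$ in the first list of $J$, and position at most $w$ in a later list of $J$.

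Realize $\Gamma$ by $|\Gamma|$ transpositions. By Lemma 3(2), those made within $J$ have $w$-weight at least $5w^2\ge K^2/\rho$. Summing over disjoint sweeps, and over scales by Lemma 3(1), shows that $\rho$ is admissible.

The bounds on $R$ now follow from Theorem 2. ∎

### 5.2 Lower Bound

**The trees.** Take a complete binary tree with $q\ge2$ levels and $m=2^{q-1}$ leaves. Replace each vertex by a path of $s$ nodes, called a *segment*. Every node other than the root depends on its parent. The resulting graph $\mathcal T(q,s)$ has $n=(2m-1)s$ nodes, and each of its $m$ leaves $u$ has $|D(u)|=h:=qs$.

We will visit the leaves cyclically from left to right. If $u^-$ denotes the leaf before $u$, then
$$\sum_{u\text{ leaf}}|D(u)\setminus D(u^-)|\le n,\tag{5}$$
because the leaves below any node are consecutive.

**Realization by rules.** Give the node $u$ a rule with two range fields. The first range consists of the preorder numbers of its subtree, and the second is $\{\mathrm{depth}(u),\mathrm{depth}(u)+1\}$. Let priority decrease with depth. Two rules overlap exactly when they are parent and child. Every node can be requested, since the packet $(\mathrm{preorder}(u),\mathrm{depth}(u)+1)$ matches only $u$.

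**Lemma 9.** *If $1\le\alpha\le s$, then $R(\mathcal T(q,s),\alpha)=O(1)$.*

*Proof.* By Lemma 8, it suffices to show that $\eta\le7$. If $\delta>s$, then $\alpha/\delta<1$. So let $\delta\le s$, and let $W$ be closed.

If $|W|+\delta\le s$, then $N_\delta(W)$ lies within the first $|W|+\delta$ nodes of the root segment, and we are done.

Now let $|W|+\delta>s$, and take $u\in N_\delta(W)$ outside the three top segments. The grandparent of its segment must be contained in $W$. Otherwise $D(u)\setminus W$ would contain $u$ and the whole parent segment, which is more than $s$ nodes. At most $|W|/s$ segments are contained in $W$, and each has at most four grandchildren. Hence $|N_\delta(W)|\le3s+4|W|\le7(|W|+\delta)$. ∎

**Lemma 10.** *The competitive ratio of MRF on $\mathcal T(q,s)$ is at least $\frac12\min\{\alpha,(m-1)/(4q)\}$.*

*Proof.* Here $D(u)$ is a chain, so MRF responds to a request to $u$ by advancing $u$ by 1. A round visits all leaves in order. At the leaf $u$ we issue a *burst*: we request $u$ until $D(u)$ fills the first $h$ positions.

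With $b$ evaluated at the start of the burst, the burst has $\max_y b(y)$ requests, and MRF makes $\sum_yb(y)$ transpositions. By (1), its access cost is at least $\alpha\sum_yb(y)$. An offline algorithm makes the same transpositions before the burst, and then pays $\alpha h$ per request.

Consider any round after the first. When the burst for $u$ starts, $D(u)\cap D(u^-)$ is a prefix of the list. So the burst has at most $|D(u)\setminus D(u^-)|$ requests, and by (5) the round has at most $n$.

Any two nodes from different bottom segments change order during the round. The number of transpositions in the round is thus some $M\ge\binom m2s^2$. The ratio of the two costs in the round is at least
$$\frac{\alpha M}{M+\alpha hn}\ge\frac12\min\Big\{\alpha,\frac M{hn}\Big\}\ge\frac12\min\Big\{\alpha,\frac{m-1}{4q}\Big\}.$$
Repeating rounds makes the additive term negligible. ∎

### 5.3 Upper Bound

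We use two facts from [12, Lemma 1 and Theorem 2]. First, the rearrangement by MRF after an access costs at most the accessed position. Second, fix any other list. Suppose $k$ nodes precede the accessed node in both lists, and $\ell$ nodes precede it only in the list of MRF. Then the rearrangement raises the distance between the lists by at most $k-\ell$.

The accessed position is $k+\ell+1$ for MRF and at least $k+1$ in the other list. So for any algorithm with totals $X^*$ and $Y^*$ and the same initial list,
$$Y_{\mathrm{MRF}}\le X_{\mathrm{MRF}}\le2X^*+Y^*.\tag{6}$$

Let $V_i=\{u:|D(u)|\le i\}$ and $\lambda=\max_{i\ge1}|V_i|/i$. The static list sorted by $|D(u)|$ has $\mathrm{pos}(u)\le\lambda|D(u)|$, while every algorithm pays at least $\alpha|D(u)|$ for a request to $u$. MRF pays at most $2\alpha X_{\mathrm{MRF}}$. Applying (6) to OPT and to this static list gives
$$\mathrm{MRF}(\sigma)\le4\min\{\alpha,\lambda\}\cdot\mathrm{OPT}_\alpha(\sigma)+\beta.\tag{7}$$

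**Lemma 11.** *Let $\mu=\min\{\alpha,\lambda\}/\eta$. If $\mu\ge4$, then $\alpha\mu\le4n$ and $\mu^2\log\mu\le16n$.*

*Proof.* Put $\delta=\lfloor\alpha/(2\eta)\rfloor\ge\alpha/(4\eta)$, and let $i$ attain $\lambda$. If $i\le\delta$, then (4) with $W=\emptyset$ gives $\lambda\le\eta$, contrary to $\mu\ge4$. Hence $i>\delta$, and
$$n\ge\lambda i\ge\lambda\alpha/(4\eta)\ge\alpha\mu/4.$$

In any list, the first $k$ nodes of $D(u)$ belong to $V_k$. Therefore $V_{k+\delta}\subseteq N_\delta(V_k)$ for all $k\ge0$. By (4) and induction, $|V_{j\delta}|\le\delta(2\eta)^j$ for all $j\ge0$.

Take $j=\lceil i/\delta\rceil\le2i/\delta$. Then $\lambda\le|V_{j\delta}|/\delta\le(2\eta)^j$, and so
$$\log\lambda\le\frac{2i}{\delta}\cdot2\eta\le\frac{16\eta^2i}{\alpha}.$$
It follows that $n\ge\lambda i\ge\lambda\alpha\log\lambda/(16\eta^2)\ge\mu^2\log\mu/16$. ∎

*Proof of Theorem 7.* By (7), the loss of MRF is at most $4\alpha$. By (7) and Lemma 8, it is also at most $512\mu$, which is $O(\sqrt{n/\log n})$ by Lemma 11.

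For the lower bounds, apply Lemmas 9 and 10. For a given $\alpha$, taking $s=\lceil\alpha\rceil$ and $q$ large gives loss $\Omega(\alpha)$. Taking $\alpha=s=\lceil2^q/q\rceil$ gives loss $\Omega(2^q/q)$ on a tree with $\Theta(4^q/q)$ nodes. For the largest such tree with at most $n$ nodes, this loss is $\Omega(\sqrt{n/\log n})$. ∎

## 6 Does the Algorithm Need to Know α?

Call an algorithm *$\alpha$-unaware* if its actions depend only on $G$, the requests and its random bits. MRF is an example.

**Theorem 12.** *Let $A\ge1$ and $n\ge2$.*

1. *There is a tree on which every randomized $\alpha$-unaware algorithm has loss $\Omega(\sqrt A)$ at $\alpha=1$ or at $\alpha=A$. There is a tree with at most $n$ nodes on which every such algorithm has loss $\Omega((n/\log n)^{1/3})$ at some $\alpha$.*
2. *Every graph with $n$ nodes has a randomized $\alpha$-unaware algorithm with loss $O(\sqrt A)$ for all $\alpha\in[1,A]$. It also has one with loss $O(n^{1/3})$ for all $\alpha\ge1$.*

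### 6.1 Lower Bound

An algorithm that rearranges quickly wastes transpositions when $\alpha=1$. One that rearranges slowly pays for too many deep accesses when $\alpha$ is large.

*Proof of Theorem 12, part 1.* Suppose an $\alpha$-unaware algorithm is $c$-competitive on $\mathcal T(q,s)$ at both $\alpha=1$ and $\alpha=A$, where $A\le s$. In this computation, $n$ is the size of the tree. A round visits all leaves in order. At the leaf $u$, we request $u$ as long as its expected position exceeds $n/8$.

Every node belongs to $D(u)$ for some leaf $u$. So in a completed round, every node has expected position at most $n/8$ at some moment. By Lemma 3(3) with $U=V$, the round forces at least $n^2/16$ transpositions in expectation. As before, the request sequence is infinite.

Take a prefix with $T$ requests that ends in round $j+1$. Then
$$\mathbb E[X]\ge Tn/8,\qquad\mathbb E[Y]\ge jn^2/16.$$
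Since $\mathrm{OPT}_1\le Tn$, competitiveness at $\alpha=1$ gives $jn^2\le16cTn+\beta$.

An offline algorithm can move $D(u)$ to the front on reaching the leaf $u$. After the first leaf, this costs at most $n|D(u)\setminus D(u^-)|$. By (5), $\mathrm{OPT}_A\le jn^2+AhT+\beta$. Competitiveness at $\alpha=A$ now gives
$$ATn/8\le c\,(16cTn+AhT)+\beta.$$
Letting $T$ grow, we obtain $A/8\le16c^2+cAh/n$. One of the two terms on the right is at least $A/16$, so
$$c\ge\frac1{16}\min\Big\{\sqrt A,\ \frac{2^q-1}{q}\Big\}.$$

By Lemma 9, the best ratio is $O(1)$ at both values of $\alpha$. The first claim follows with $s=\lceil A\rceil$ and $q$ large. For the second, take $A=s=\lceil4^q/q^2\rceil$. The loss is then $\Omega(2^q/q)$ on a tree with $\Theta(8^q/q^2)$ nodes, and we choose the largest $q$ that fits the size bound. ∎

### 6.2 Upper Bound

We merge the list of MRF with that of a copy of Prefetch, which is slowed down by receiving only a sample of the requests. Fix $G$ and write $R(\alpha)=R(G,\alpha)$. For $g\ge1$, call $\alpha$ *bad* if $\min\{\alpha,\lambda\}>gR(\alpha)$.

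**Lemma 13.** *Let $I\subseteq[1,\infty)$, and suppose that every bad value in $I$ is at most $g^2$. Then some randomized $\alpha$-unaware algorithm has loss $O(g)$ for all $\alpha\in I$.*

*Proof.* If $I$ has no bad value, MRF suffices by (7). Otherwise choose a bad $a\in I$ such that all bad values in $I$ are less than $2a$. Note that $R(a)<a/g\le g$.

**The algorithm.** Simulate MRF on $\sigma$. Simulate Prefetch for $(G,a)$, denoted by P, on a subsequence $\sigma'$ defined below. Keep the real list sorted by the key
$$\min\{2\,\mathrm{pos}_{\mathrm{MRF}}(u)-1,\ 2\,\mathrm{pos}_{\mathrm P}(u)\}.$$
The keys are distinct positive integers and respect the dependencies. A simulated transposition changes at most two keys, by at most 2 each. It therefore changes the order of at most three pairs.

Let $x_t$ be the smaller of the two simulated positions of $\sigma_t$, and let $Z=\sum_tx_t$. The totals of the real list satisfy
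$$X\le2Z\le2X_{\mathrm{MRF}},\qquad Y\le3(Y_{\mathrm{MRF}}+Y_{\mathrm P}).\tag{8}$$

Let $\kappa_t\ge ax_t$ be what P would pay if given $\sigma_t$, including the rearrangement that follows. We give it this request with probability $ax_t/(g\kappa_t)$, which is at most $1/g$. Apart from its initial rearrangement, the expected cost of P is then exactly $(a/g)\,\mathbb E[Z]$.

Now fix $\alpha\in I$, and let $X^*$ and $Y^*$ be the totals of an optimal offline solution for $\sigma$ at $\alpha$.

**Rearrangement cost.** By (6), both $Z$ and $Y_{\mathrm{MRF}}$ are at most $2\,\mathrm{OPT}_\alpha$. Since $a/g\le g$, we have $\mathbb E[Y_{\mathrm P}]\le2g\,\mathrm{OPT}_\alpha+\beta$. By (8), $\mathbb E[Y]\le O(g)\,\mathrm{OPT}_\alpha+\beta$.

**Access cost.** If $\alpha$ is not bad, then (7) and (8) give $\alpha X\le8gR(\alpha)\,\mathrm{OPT}_\alpha+\beta$.

Let $\alpha$ be bad. By making the same transpositions, the offline solution also serves $\sigma'$. At access price $a$, its expected cost for $\sigma'$ is at most $aX^*/g+Y^*$. The algorithm P is deterministic, so Theorem 2 applies to every outcome of $\sigma'$. Thus
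$$\frac ag\,\mathbb E[Z]\le O(R(a))\Big(\frac agX^*+Y^*\Big)+\beta,$$
and by (8),
$$\alpha\,\mathbb E[X]\le O(R(a))\cdot\alpha X^*+O\Big(g\,\frac{\alpha R(a)}a\Big)\cdot Y^*+\beta.\tag{9}$$

An algorithm that is $c$-competitive at $\alpha$ is $c\max\{a/\alpha,\alpha/a\}$-competitive at $a$, because changing the access price rescales its cost or that of OPT by at most this factor. As $\alpha<2a$, this yields $R(a)\le(4a/\alpha)R(\alpha)$. Together with $R(a)\le g$, it bounds (9) by $O(gR(\alpha))\,\mathrm{OPT}_\alpha+\beta$. ∎

*Proof of Theorem 12, part 2.* For the first claim, apply Lemma 13 with $I=[1,A]$ and $g=\sqrt A$.

For the second, take $I=[1,\infty)$ and $g=512\,n^{1/3}$. By Lemma 8, a bad $\alpha$ has $\mu>g/128=4n^{1/3}$. Lemma 11 then gives $\alpha\le4n/\mu<n^{2/3}\le g^2$, so Lemma 13 applies. ∎

## 7 Conclusions and Future Directions

For access requests, the sweep number determines the best competitive ratio of every dependency graph up to a constant factor. Measured against it, MRF can be improved by a factor of order $\sqrt{n/\log n}$ and no more. Any algorithm that ignores $\alpha$ leaves a polynomial gap on some tree.

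Several questions remain. The bounds of Theorem 12 in terms of $n$ differ by a factor $(\log n)^{1/3}$, and we do not show how to find the value $a$ of Lemma 13 efficiently. Prefetch attains the sweep number without computing it, and we do not know whether this number can be approximated within a constant in polynomial time. Finally, MRF needs no memory beyond its list, whereas Prefetch stores a guide and a cache for each scale. We do not know whether a memoryless algorithm that knows $\alpha$ can have constant loss on every graph.
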